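# Spurious Sources in Test Statistic Maps: A Critical Photon Index and a One-photon Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

New $\gamma$-ray sources are found as peaks in a map of the likelihood ratio statistic, TS. In the standard theory, the chance that a blank sky yields a peak above $t$ is $e^{-t/2}$ times a trials factor that is polynomial in $t$. We show that this can fail when the point-spread function narrows with energy as $E^{-p}$, and that the outcome is decided by the photon index $\Gamma$ of the trial source.

For $\Gamma\ge 1+2p$ the standard exponent holds. For $\Gamma<1+2p$ the false peaks are made by single photons, and the tail is $e^{-\kappa t/2}$ with an explicit $\kappa<1$. We derive its exact asymptotic form, obtain the limit law of the highest peak, and determine the effect of a floor on the resolution. We conclude by showing that omitting one photon at each trial position restores the standard exponent for every background, spectrum and exposure.

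## Glossary

- **LAT:** the *Fermi* Large Area Telescope
- **PSF:** point-spread function
- **TS:** twice the maximized log likelihood ratio for a source at a given position
- **Trials factor:** here, the ratio of the false alarm probability of a map to $e^{-t/2}$

## 1 Overview

Kerr [9] searches for sources by fixing the background, adopting a power law spectrum with $\Gamma=2$, and maximizing the likelihood over flux at each point of the sky. He calibrates the statistic at a single point with Chernoff's theorem [4]. Elsewhere in the same work he models the PSF as a King function whose width falls as $E^{-0.8}$ until it meets a floor. Together these raise a question that does not appear to have been treated: *when every photon has its own angular resolution, how many trials does a TS map contain?*

In Section 2 we set up the likelihood and a power law model of the sky. In Section 3 we answer the question in three theorems and relate them to earlier work. The proofs are in the appendices. They rely only on standard properties of Poisson processes.

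## 2 TS Maps with a Multi-scale PSF

### 2.1 The Likelihood

We treat the sky as a plane and use unbinned data. In the null hypothesis the photons form a Poisson process with a known mean measure $\mu$ on position and energy. Photon $j$ has position $X_j$ and PSF width $\sigma_j>0$. The PSF is the King function, proportional to $(1+|X-x|^2/\sigma^2)^{-\gamma}$ with $\gamma>1$. (Our $\sigma$ is $\sqrt{2\gamma}$ times that of [9].)

A source at $x$ with a fixed spectrum and flux $\theta$ adds $\theta r_x\,d\mu$ to the mean measure, where $\int r_x\,d\mu<\infty$. As a function of $x$, the source-to-background ratio $r_x(j)$ is proportional to $\rho_j(x)^{-2\gamma}$, where

$$\rho_j(x)=\big(\sigma_j^2+|X_j-x|^2\big)^{1/2}.$$

Write $\partial_I$ for one derivative in each coordinate of a set $I$. Then

$$|\partial_I r_x(j)|\le C\,\rho_j(x)^{-|I|}\,r_x(j),\qquad I\subset\{1,2\}.\tag{2.1}$$

This also holds for sums of King functions with bounded $\gamma$, if $\sigma_j$ is the smallest width.

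The likelihood ratio and the test statistic are

$$L(x,\theta)=e^{-\theta\int r_x d\mu}\prod_j\big(1+\theta r_x(j)\big),\qquad TS(x)=2\log\sup_{\theta\ge0}L(x,\theta).$$

We put $\Lambda=\log L$. The map covers a square $K$, and $TS_{\max}=\sup_{x\in K}TS(x)$.

### 2.2 A Power Law Sky

Let the background be isotropic with count spectrum $E^{-\beta}$, and let the trial source have count spectrum $E^{-\Gamma}$, where $\beta,\Gamma>1$. Following [9], the PSF width is the sum in quadrature of a multiple scattering term, proportional to $E^{-p}$ with $p>0$, and a floor $\sigma_f$.

There is one energy $E_*$ at which a square, with side equal to the scattering width at $E_*$, contains on average one background photon above $E_*$. We take this side as the unit of angle and label photons by $s=(E/E_*)^{-p}$. Define

$$a=\frac{\beta-1}{p},\qquad b=\frac{\Gamma-1}{p},\qquad \nu=a+2-b .$$

After a constant is absorbed into $\theta$, the model is

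$$d\mu=a s^{a-1}\,ds\,dX\quad(0<s\le S),\qquad \sigma^2=s^2+\sigma_f^2,\qquad r_x=s^{b-a}\sigma^{2\gamma-2}\rho(x)^{-2\gamma}.\tag{2.2}$$

Here $S$ marks the lowest energy analyzed. We denote the area of $K$ by $N$, so that $N$ is the number of resolution elements at $E_*$. For a fixed field it grows as the exposure to the power $2/(a+2)$. We assume $S\ge1$, $N\ge1$ and $0\le\sigma_f\le1$.

Some statements also require that

$$2b<a+2,\qquad\text{or else } S \text{ stays bounded.}\tag{2.3}$$

The first alternative reads $\Gamma<p+(\beta+1)/2$ and allows arbitrarily long exposures. The second covers every spectrum at a fixed exposure.

In this model, the positive constants $C$ and $c$ depend only on $a$, $b$, $\gamma$ and, under the second alternative, the bound on $S$.

## 3 The Null Distribution of the Highest Peak

### 3.1 Hard Trial Spectra

We first describe the mechanism informally, with $\sigma_f=0$. Place the trial source on a photon with very small $s$. That photon multiplies the likelihood by about $\theta s^{-\nu}$, so the maximized likelihood is about $s^{-\nu}V$, where

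$$V=\sup_{\theta\ge0}\ \theta L(0,\theta)$$

is supplied by the other photons. There are $s^a$ photons per unit area sharper than $s$. This route to a false detection therefore has a tail $e^{-\kappa t/2}$, with

$$\kappa=\frac a\nu=\frac{\beta-1}{\beta-\Gamma+2p}.$$

It is heavier than $e^{-t/2}$ precisely when $b<2$, i.e., when $\Gamma<1+2p$. The next result says that it then accounts for the whole false alarm probability.

**Theorem 1.** *In the power law sky, let $\Gamma<1+2p$ and assume (2.3). Then $\mathcal C=\mathbb E V^\kappa$ lies between two positive constants. If $t\to\infty$ and $\sigma_f\,e^{t/(2\nu)}\to0$, with $N$ and $S$ varying in any permitted way, then*

$$P(TS_{\max}>t)=(1+o(1))\Big[1-\exp\big(-\mathcal C N e^{-\kappa t/2}\big)\Big].$$

There are two immediate consequences.

- At any fixed exposure and with no floor, the trials factor is asymptotic to $\mathcal CNe^{(1-\kappa)t/2}$. It grows exponentially with the threshold, so no effective number of independent pixels describes the map.
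- If $N\to\infty$ and $\sigma_f=o(N^{-1/a})$, then $\tfrac\kappa2TS_{\max}-\log(\mathcal CN)$ converges to the standard Gumbel law.

The constant $\mathcal C$ involves the likelihood at only one position. The critical index does not involve the background at all, and for $p=0.8$ it is $2.6$. The choice $\Gamma=2$ of [9] is therefore on the anomalous side. With $\beta=2.4$ it gives $\kappa=0.7$, so the highest peak of a blank sky grows as $2.86\log N$, against the usual $2\log N$.

### 3.2 Soft Trial Spectra and the Resolution Floor

Above the critical index the anomaly disappears. Below it, a floor limits the growth of the trials factor.

**Theorem 2.** *Consider the power law sky.*

*(i) For all $t\ge4$,*

$$P(TS_{\max}>t)\le\begin{cases}C\,N\,t^{7/2}e^{-t/2}, & \Gamma\ge1+2p,\\[2pt] C\,N\sigma_f^{\,b-2}\,t^{5/2}e^{-t/2}, & \Gamma<1+2p,\ \sigma_f>0.\end{cases}$$

*(ii) Assume (2.3), let $N\to\infty$, and put $\sigma_{\min}=\max(\sigma_f,N^{-1/a})$. Then*

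$$TS_{\max}=2\log N+2(2-b)_+\log(1/\sigma_{\min})+o_P(\log N).$$

The quantity $\sigma_{\min}$ is the typical width of the sharpest photon in the field. To this accuracy, a soft trial spectrum makes $N$ trials. A hard one makes

$$N^{b/2}\,\big(N/\sigma_{\min}^2\big)^{1-b/2}$$

trials, a weighted geometric mean of the pixel counts at $E_*$ and at the finest resolution.

### 3.3 Modification: Omitting One Photon

Define $TS^-(x)$ in the same way as $TS(x)$, but omit from the product the photon with the largest $r_x(j)$. This is the photon with the largest probability weight in the sense of [9]. Let $TS^-_{\max}$ be the supremum over $K$.

The following bound holds in the general setting of §2.1. The background may be structured, and the spectra and PSF widths are arbitrary.

**Theorem 3.** *Let $K$ have side $\ell$. Let $n_k$ be the expected number of photons whose width and whose distance from $K$ are both less than $2^{-k}\ell$, and put*

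$$\mathcal N=1+\sum_{k\ge0}\min(4^k,n_k).$$

*Then for all $t\ge4$,*

$$P(TS^-_{\max}>t)\le C\,\mathcal N\,t^{3/2}e^{-t/2},$$

*where $C$ depends only on the constant in (2.1).*

*In the power law sky $\mathcal N\le CN$. There, under (2.3), the bound is sharp to leading order: $TS^-_{\max}=(2+o_P(1))\log N$ as $N\to\infty$.*

Each angular scale thus costs the smaller of two numbers: the number of pixels of that size, and the number of photons sharp enough to resolve them. The trial spectrum has dropped out of the bound.

Theorem 1 shows that no such bound holds without the omission. In its setting, when $Ne^{-\kappa t/2}$ is bounded, the conditional probability that a false detection survives the omission tends to zero.

### 3.4 Comparison with Previous Work

Spurious sources in $\gamma$-ray surveys have been counted by simulation [6, 11]. The usual analytic treatment regards the map as a smooth Gaussian or $\chi^2$ field [5, 15, 16], which in two dimensions gives a tail of order $\sqrt t\,e^{-t/2}$. Rabinowitz and Siegmund [13] obtained tail approximations for kernel-smoothed Poisson fields. We know of no treatment covering an unbounded range of widths carried by the photons themselves.

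At a single position, Battey, McCullagh and Xiang [2] showed that Chernoff's law fails for mixtures whose density ratio has a sufficiently heavy tail, and that one observation can control the statistic. This does not produce our heavy tail. Indeed, Ming et al. [12] proved that the likelihood ratio test of one mixture weight always has tail at most $e^{-t/2}$. The exponent $\kappa$ arises from the search over position.

Several of our ideas have antecedents:

- The constant $\mathbb EV^\kappa$ has the form familiar from Breiman's lemma on heavy-tailed products [3].
- Transitions between short and long scales are known for scans of a random walk [8].
- Control of a likelihood field through its fractional powers is in the tradition of Ibragimov and Has'minskii [7].
- Seo and Kim [14] deleted the most influential observations to reject spurious roots in normal mixtures.
- The hard-source LAT catalog [1] requires a minimum number of predicted photons per source as a practical safeguard.

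### 3.5 Summary

A PSF narrowing as $E^{-p}$ divides trial spectra at $\Gamma=1+2p$. Harder spectra give maps whose false peaks follow the one-photon law of Theorem 1, while softer ones retain the exponent $t/2$. Omitting one photon recovers that exponent in all cases.

The results have limits. Theorem 1 needs $t$ to lie well below $2(\beta-\Gamma+2p)\log(E_f/E_*)$, where $E_f$ is the energy at which the floor is reached. For the indices above, $t=25$ would require $E_f/E_*\gg500$. The LAT has a much shorter range, so at its catalog threshold the relevant statements are Theorems 2 and 3. We have not evaluated the constants or optimized the powers of $t$, and the background and photon index are held fixed throughout.

## Appendix A: The General Bound

We use two standard facts about a Poisson process $\Pi$ with mean measure $\mu$ [10].

- **Mecke formula.** For $f\ge0$, $\ \mathbb E\sum_{i\in\Pi}f(i,\Pi\setminus\{i\})=\int\mathbb Ef(z,\Pi)\,\mu(dz)$.
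- **Tilting.** If $w\ge1$ and $\int(w-1)\,d\mu<\infty$, then $\mathbb E\prod_jw(j)=\exp\int(w-1)\,d\mu$. Weighting by the normalized product gives a Poisson process with mean measure $w\mu$.

Throughout, $y=t/2$. For a set $O$ of positions and energies, write

$$\Lambda_O(x,\theta)=\sum_{j\in O}\log\big(1+\theta r_x(j)\big)-\theta\int_Or_x\,d\mu .$$

### A.1 The Likelihood on One Square

For a square $Q$ of side $\delta$, let $B_Q$ be the set of positions and energies for which $\rho(x)<\delta$ at some $x\in Q$. Let $D$ be its complement and put $L_Q=\exp\Lambda_D$. If $B_Q$ contains no photon, then $L\le L_Q$ on $Q$.

**Lemma 1.** *Let $q=1-\epsilon\in[1/2,1)$. With suprema over $x\in Q$ and $\theta\ge0$:*

*(a) $\mathbb E\sup L_Q^q\le C\epsilon^{-3/2}$.*

*(b) If $\int_Dr_x^2/(1+r_x)\,d\mu\ge c_0$ for all $x\in Q$, then $\mathbb E\sup(\theta L_Q)^q\le C(c_0)\,\epsilon^{-5/2}$.*

*Proof.* Use the coordinates $(x_1/\delta,\ x_2/\delta,\ \log\theta)$, and set $u=\theta r_x$ and $\phi=\log(1+u)$. On $D$, (2.1) gives $|\partial_Iu|\le Cu$ for all $I\subset\{1,2,3\}$. In particular $r_x$ varies by a bounded factor over $Q$, which justifies termwise differentiation. For nonempty $I$,

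$$|\partial_I\phi|\le\frac{Cu}{1+u},\qquad|\partial_I\phi-\partial_Iu|\le\frac{Cu^2}{1+u}.\tag{A.1}$$

Let $\psi(u)=1+qu-(1+u)^q$. Both $\psi$ and $\psi'$ vanish at $0$, and $\psi'$ is increasing and concave. Also $\psi''\ge q\epsilon(1+u)^{-2}$. Hence

$$\psi\le u\psi'\le2\psi,\qquad\psi\ge q\epsilon\,\big(u-\log(1+u)\big)\ge\frac\epsilon4\,\frac{u^2}{1+u}.\tag{A.2}$$

Define $h(x,\theta)=\epsilon^{-1}\int_D\psi(u)\,d\mu$. Then $\mathbb EL_Q^q=e^{-\epsilon h}$ and $\theta\,\partial h/\partial\theta\ge h$.

Fix $(x,\theta)$ and tilt by $L_Q^q$, so that the mean measure on $D$ becomes $(1+u)^q\mu$. Under this law $\partial_I\Lambda_D$ has mean

$$\int_D\big[(1+u)^q\,\partial_I\phi-\partial_Iu\big]\,d\mu .$$

By (A.1) and (A.2), this mean and the second and fourth cumulants are all $O(h)$. When $|I|=1$ the integrand equals $-\psi'(u)\,\partial_Iu/q$, so the mean is $O(\epsilon h)$. The tilted norms therefore satisfy

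$$\|\partial_I\Lambda_D\|_2\le C\sqrt h\,(1+h)^{(|I|-1)/2}(1+\epsilon h),\qquad\|\partial_I\Lambda_D\|_4\le C(1+h)^{|I|/2}(1+\epsilon h).$$

The derivative $\partial_IL_Q^q$ is $L_Q^q$ times a sum, over partitions of $I$, of products of at most three factors $q\,\partial_{I'}\Lambda_D$. Hölder's inequality with exponents $2,4,4$ gives, for nonempty $I$,

$$\mathbb E|\partial_IL_Q^q|\le C\sqrt h\,(1+h)(1+\epsilon h)^3e^{-\epsilon h}.\tag{A.3}$$

For a smooth function on a unit square, applying $\sup|G|\le\int(|G|+|G'|)$ in each coordinate yields

$$\sup|G|\le\sum_{I\subset\{1,2\}}\int|\partial_IG|.\tag{A.4}$$

Since $L_Q=1$ at $\theta=0$, we have $\sup L_Q^q\le1+\int_0^\infty\sup_x|\partial_3L_Q^q|\,d\theta/\theta$. Apply (A.4) and (A.3). At fixed $x$ we have $d\theta/\theta\le dh/h$, unless $h\equiv0$, in which case there is no contribution. Thus

$$\mathbb E\sup L_Q^q\le1+C\int_0^\infty h^{-1/2}(1+h)(1+\epsilon h)^3e^{-\epsilon h}\,dh\le C\epsilon^{-3/2}.$$

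This is (a).

For (b), note that $\mathbb E|\partial_IL_Q^q|\le C\epsilon^{-3/2}e^{-\epsilon h/2}$ for every $I$, including the empty set. The same argument applied to $\theta^qL_Q^q$ gives the bound

$$C\epsilon^{-3/2}\sup_x\int_0^\infty\theta^{q-1}e^{-\epsilon h/2}\,d\theta .$$

For $\theta\ge1$ we have $h(x,\theta)\ge\theta h(x,1)\ge c_0\theta/4$, so the integral is at most $C/\epsilon$. ∎

### A.2 The Inequality in Theorem 3

We may assume $\mathcal N<\infty$. Subdivide $K$ dyadically. Since $n_k\to0$, almost surely there is a level at which every $B_Q$ is empty of photons. For $x\in K$, follow a chain of nested squares containing $x$, and stop at the first $Q$ for which $B_Q$ is empty.

If $Q=K$, then $L\le L_K$. Otherwise the parent $Q'$ of $Q$ has a photon $i$ in $B_{Q'}$. Omitting the photon with the largest $r_x$ lowers $L$ at least as much as omitting $i$. Therefore $TS^-(x)>t$ implies $\sup L_Q^{(i)}>e^y$, where $L_Q^{(i)}$ is $L_Q$ computed without photon $i$.

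By the Mecke formula, the probability that such an $i$ exists is at most $\mu(B_{Q'})\,P(\sup L_Q>e^y)$. Because $L_Q^{(i)}\le L_Q$, it is also at most $P(\sup L_Q>e^y)$. Lemma 1(a) with $\epsilon=1/y$ gives

$$P(\sup L_Q>e^y)\le Cy^{3/2}e^{-y}.$$

Summing over squares,

$$P(TS^-_{\max}>t)\le Cy^{3/2}e^{-y}\Big[1+4\sum_{Q'}\min\big(1,\mu(B_{Q'})\big)\Big].$$

Level $k$ has $4^k$ squares, and a photon lies in at most nine of their sets $B_{Q'}$. That level therefore contributes at most $\min(4^k,9n_k)$ to the sum, which proves the inequality.

In the power law sky, put $\delta=2^{-k}\ell$. Then $4^k=N\delta^{-2}$ and $n_k\le9N\delta^a$, so $\mathcal N\le CN$. ∎

The sharpness statement is proved in §D.2.

## Appendix B: Estimates for the Power Law Sky

### B.1 Peaks Far from Any Sharp Photon

Every square of side at most $1$ satisfies the hypothesis of Lemma 1(b) with a common $c_0$. To see this, consider the set $\{1/2\le s\le1,\ 3\le|X-x|\le4\}$. It lies in $D$, it has a fixed positive measure, and $r_x$ is bounded below on it.

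**Lemma 2.** *Let $0\le\delta_*\le1$ and $q=1-\epsilon\in[1/2,1)$. The probability that some $x\in K$ has both $TS(x)>t$ and $\rho_j(x)>\delta_*$ for all $j$ is at most*

$$C\epsilon^{-5/2}Ne^{-qy}\Big[1+\sum_{\delta>\delta_*/5}\delta^{\,a-q\nu}\Big].$$

*Here $\delta$ runs over $\delta_02^{-k}$, $k\ge1$, for some $\delta_0\in(1/2,1]$.*

*Proof.* Tile $K$ by at most $4N$ squares of side $\delta_0\in(1/2,1]$, and apply the stopping rule of §A.2 in each. By Lemma 1(a), chains that stop at once contribute at most $C\epsilon^{-3/2}Ne^{-qy}$.

Suppose the chain for $x$ stops at a later square $Q$ of side $\delta$, and let $i$ be a photon in $B_{Q'}$. Then $\delta\le\rho_i(x)<5\delta$, which forces $\delta>\delta_*/5$. By (2.2), $r_x(i)\le s_i^{b-a}\delta^{-2}$. Hence

$$e^y<\sup L_Q^{(i)}+s_i^{b-a}\delta^{-2}\sup\theta L_Q^{(i)}.$$

The set $B_{Q'}$ has $s<2\delta$ and covers an area $O(\delta^2)$. Raise the last inequality to the power $q$, and use the Mecke formula, Markov's inequality and Lemma 1. The probability for this $Q$ is at most

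$$C\epsilon^{-5/2}e^{-qy}\,\delta^2\int_0^{2\delta}s^{a-1}\big(1+s^{q(b-a)}\delta^{-2q}\big)\,ds\le C\epsilon^{-5/2}e^{-qy}\,\delta^2\big(\delta^a+\delta^{a-q\nu}\big),$$

where we used $a+q(b-a)\ge b/2$. There are $N\delta^{-2}$ squares of side $\delta$, and $\sum\delta^a\le C$. ∎

### B.2 Locality

Assume (2.3) in this subsection. Write $r_0$ for $r_x$ at $x=0$. Integrating (2.2) gives

$$\int_{s\le s_1}r_0\,d\mu\le Cs_1^b\qquad(s_1>0),\tag{B.1}$$

and, for $s_1\ge1$,

$$\int_{s\le s_1,\ |X|>R}r_0\,d\mu\le Cs_1^b\,(s_1/R)^{2\gamma-2},\qquad\int_{s>s_1}r_0^2\,d\mu\le Cs_1^{-c}.$$

The last bound uses (2.3): after integration over $X$, its integrand is at most $Cs^{2b-a-3}$.

Put $J(O)=\int_O\min(r_0,r_0^2)\,d\mu$ and $Z_R=\{s\le R,\ |X|\le R\}$. Take first $s_1=1$, and then $s_1$ a small power of $R$. This shows

$$J(O)\le C\ \text{ for every }O,\qquad J(Z_R^c)\le CR^{-c}.\tag{B.2}$$

If $|f|\le Cr_0$ on $O$, splitting at $r_0=1$ gives

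$$\mathbb E\Big|\sum_{j\in O}f(j)-\int_Of\,d\mu\Big|\le CJ(O)^{1/2}.$$

Moreover $0\le u-\log(1+u)\le\min(u,u^2)$. Consequently, for $A\ge1$,

$$\mathbb E\sup_{\theta\le A}|\Lambda_O(0,\theta)|\le CA^2J(O)^{1/2}.\tag{B.3}$$

For $O=Z_R^c$ with $R\ge3$, the supremum in (B.3) may also be taken over $x$ in the unit square centered at $0$. Indeed $|\partial_Ir_x|\le Cr_0$ there, so (A.4) applies to $\sum_Or_x-\int_Or_x\,d\mu$.

**Lemma 3.** *For each $\zeta>0$ there are $R,\delta>0$, independent of $S$ and $\sigma_f$, and a nonnegative function $U$ of the photons in $Z_R$, such that the following holds with probability at least $1-\zeta$. For all $|x|\le\delta$,*

$$\Big|\sup_\theta\theta L(x,\theta)-U\Big|\le\zeta,\qquad\sup_\theta L(x,\theta)\le1/\delta .$$

*Proof.* We take $U=\sup_{\theta\le A}\theta\exp\Lambda_{Z_R}(0,\theta)$ and choose $A$, $R$, $\delta$ in that order.

By (A.2) with $q=1/2$, $\mathbb EL(0,A)^{1/2}\le e^{-cA}$ for $A\ge1$. Hence $\Lambda(0,A)\le-cA$ except with probability $e^{-cA/2}$. Fix $A$ large. By (B.3), $\sup_{\theta\le A}|\Lambda(0,\theta)|$ is then bounded in probability.

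By (B.2) and the extension of (B.3), taking $R$ large makes $\Lambda_{Z_R^c}(x,\theta)$ as small as we wish, in probability, uniformly for $\theta\le A$ and $|x|\le1/2$.

With $R$ fixed, the number of photons in $Z_R$ and the largest of their values $1/s_j$ are bounded in probability. Each term $\log(1+\theta r_x(j))$ is Lipschitz in $x$ with constant $2\gamma/s_j$. The integral $\int_{Z_R}r_x\,d\mu$ equals a constant minus the integral over $\{s\le R,\ |X|>R\}$, so by (2.1) and (B.1) it is Lipschitz near $0$ with constant $CR^b$.

It follows that for small $\delta$, with high probability, $\Lambda(x,\theta)$ is uniformly as close as we wish to $\Lambda_{Z_R}(0,\theta)$ on $|x|\le\delta$, $\theta\le A$. In particular $\Lambda(x,A)\le-cA/2$.

Finally, $\Lambda(x,\cdot)$ is concave and vanishes at $0$, so $\Lambda(x,\theta)\le-c\theta/2$ for $\theta\ge A$. These values of $\theta$ contribute negligibly when $A$ is large. Decreasing $\delta$ if necessary gives the second inequality. ∎

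## Appendix C: Proof of Theorem 1

Here $b<2$, so $0<\kappa<1$. Fix $q\in(\kappa,1)$ with $q\ge1/2$. Then $a-q\nu<0$.

### C.1 The Constant

Apply Lemma 1(b) to squares shrinking to the origin. Their sets $B_Q$ are eventually empty, so Fatou's lemma gives $\mathbb EV^q\le C$. On the other hand $V\ge L(0,1)$, and $\mathbb E|\Lambda(0,1)|\le C$ by (B.3). Jensen's inequality now gives $c\le\mathcal C\le C$.

### C.2 Reduction to Sharp Photons

Put $\eta=e^{-y/\nu}$ and $\lambda=N\eta^a=Ne^{-\kappa y}$. By hypothesis $\eta\to0$ and $\sigma_f=o(\eta)$. Suppose first that $\lambda$ is bounded.

Fix a large $M$, and call a photon *sharp* if $s\le M\eta$. For a sharp photon $i$, let $\chi_i$ be the indicator that $TS(x)>t$ for some $x\in K$ with $|x-X_i|\le M\eta$. Lemma 2 with $\delta_*=M\eta$ gives

$$0\le P(TS_{\max}>t)-P\Big(\sum_i\chi_i>0\Big)\le C\lambda M^{a-q\nu}.\tag{C.1}$$

### C.3 Replacement by Local Events

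Fix $\zeta>0$, and take $R$, $\delta$ and $U$ from Lemma 3. Let $U'$ be $U$ computed after all sharp photons are removed. Then $P(U'\ne U)\le\pi R^2(M\eta)^a\to0$. Let $U_i'$ be the translate of $U'$ to $X_i$, and set

$$\chi_i'=\mathbf 1\{X_i\in K,\ U_i'>(s_i/\eta)^\nu\}.$$

We compare $\chi_i$ and $\chi'_i$ by the Mecke formula. Photons outside $K$ contribute $o(\lambda)$, since the strip of width $M\eta$ around $K$ has area $o(N)$.

Consider a photon added at $X\in K$ with $s=v\eta$, where $v\in(0,M]$ is fixed. Its ratio $r_x$ is largest at $x=X$, where it equals

$$r_*=s^{b-a}\sigma^{-2}=e^yv^{-\nu}(1+o(1)).$$

Apply Lemma 3, translated to $X$, to the other photons. With probability at least $1-\zeta$, the supremum of the full likelihood over $\theta$ and over $x\in K$ with $|x-X|\le M\eta$ lies between

$$r_*(U-\zeta)\qquad\text{and}\qquad1/\delta+r_*(U+\zeta).$$

On this event, for large $t$, the two indicators agree unless $U'\ne U$ or $|U-v^\nu|\le2\zeta$. Since $\kappa<1$,

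$$\int_0^\infty av^{a-1}\,\mathbf 1\{|U-v^\nu|\le2\zeta\}\,dv\le(4\zeta)^\kappa .$$

Integrating over $X$ and $v$, with bounded convergence in $v$,

$$\mathbb E\sum_i|\chi_i-\chi_i'|\le\lambda\big[M^a\zeta+(4\zeta)^\kappa+o(1)\big].\tag{C.2}$$

### C.4 The Poisson Limit

The sharp photons are independent of the others. The chance that two of them in $K$ lie within $2R$ of each other is $O(NR^2(M\eta)^{2a})=o(\lambda)$. When no such pair exists, the $U_i'$ depend on disjoint sets and are conditionally independent copies of $U'$.

With independent copies throughout, $\sum\chi_i'$ would be Poisson with mean $\lambda\,\mathbb E\min(U'^\kappa,M^a)$. Thus

$$P\Big(\sum_i\chi_i'>0\Big)=1-\exp\big[-\lambda\,\mathbb E\min(U'^\kappa,M^a)\big]+o(\lambda).\tag{C.3}$$

By Lemma 3 and $\mathbb EV^q\le C$,

$$\big|\mathbb E\min(U'^\kappa,M^a)-\mathcal C\big|\le\zeta^\kappa+M^a\zeta+CM^{a-q\nu}+o(1).$$

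Combine this with (C.1)–(C.3), let $\zeta\to0$, and then let $M\to\infty$. We obtain

$$P(TS_{\max}>t)=1-e^{-\mathcal C\lambda}+o(\lambda).$$

For bounded $\lambda$ the main term is comparable to $\lambda$, so this is the assertion.

If $\lambda\to\infty$, apply the bounded case to a subsquare of area $\lambda'\eta^{-a}$, where $\lambda'$ is an arbitrarily large constant. This shows that $P(TS_{\max}>t)\to1$. Every sequence has a subsequence of one of the two kinds, which completes the proof. ∎

## Appendix D: Proof of Theorem 2 and Sharpness of Theorem 3

### D.1 Upper Bounds

Use Lemma 2 with $\epsilon=1/y$.

If $b\ge2$, then $a-q\nu=\epsilon a+q(b-2)\ge\epsilon a$. With $\delta_*=0$ the bracket in Lemma 2 is at most $C/\epsilon$.

If $b<2$, then $a-q\nu\ge b-2$, and the bracket is at most $C\delta_*^{b-2}$. We may take $\delta_*=\sigma_f$, because $\rho_j>\sigma_f$ always. This proves Theorem 2(i).

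For $b\ge2$, the upper bound in (ii) follows from (i). For $b<2$, take $\delta_*=\max(\sigma_f,\ N^{-1/a}/\log N)$. With probability tending to one, no photon has $\rho_j(x)\le\delta_*$ for any $x\in K$, and Lemma 2 again gives the bound.

The upper bound for $TS^-_{\max}$ follows from §A.2.

### D.2 Lower Bounds

Fix a small $\zeta>0$. Put $R=N^\zeta$ and

$$O=Z_R\cap\{s>1/R\},\qquad O'=Z_R^c\cap\{s>1/R\}.$$

**An ordinary fluctuation.** Let $z$ satisfy $\zeta\log N\le z\le\log N$, and put $k(u)=(1+u)\log(1+u)-u$. From $r_0\le s^{-\nu}$, (B.1) and (2.3),

$$\int_{r_0>1}r_0\log^2(1+r_0)\,d\mu\le C.$$

Together with (B.2), this gives $c\le\int_Ok(r_0)\,d\mu\le C$ for large $N$. Choose $\theta$ so that $\int_Ok(\theta r_0)\,d\mu=(1+\zeta)z$. By convexity, $1\le\theta\le Cz$ for large $N$.

Tilt by $\exp\Lambda_O(0,\theta)$, and write $u=\theta r_0$. Then $\Lambda_O(0,\theta)$ has mean $(1+\zeta)z$ and variance

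$$W=\int_O(1+u)\log^2(1+u)\,d\mu=O(z\log^2z).$$

To verify this estimate, bound the integrand by $Ck(u)\log(2\theta)$ where $r_0\le1$, and by $C\theta\log^2(2\theta)\,r_0\log^2(1+r_0)$ elsewhere. The same $W$ is the tilted mean of $\sum_{j\in O}\log^2(1+u_j)$, so the largest photon term is $o_P(z)$.

Let $\mathcal A$ be the event that $\Lambda_O(0,\theta)$, less its largest photon term, is at least $z$. With tilted probability tending to one, $\mathcal A$ holds and $\Lambda_O(0,\theta)\le(1+2\zeta)z$. Under the null hypothesis, therefore,

$$P(\mathcal A)\ge\tfrac12e^{-(1+2\zeta)z}.\tag{D.1}$$

**The remaining photons.** Let $\mathcal B$ be the event that $\Lambda_{O'}(0,\theta)$, less its largest photon term, is at least $-1$. It is independent of $\mathcal A$. By (B.2) and (B.3), $\Lambda_{O'}(0,\theta)\to0$ in probability. The expected number of photons in $O'$ with $u>1$ is at most $C\theta^2R^{-c}\to0$. Hence $P(\mathcal B)\to1$.

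By (B.1), the region $s\le1/R$ contributes at least $-C\theta R^{-b}=o(1)$ to $\Lambda$, whether or not a photon is omitted from it. Thus $TS^-(0)\ge2z-4$ on $\mathcal A\cap\mathcal B$.

**The modified statistic.** For large $N$, the square $K$ contains at least $N/(16R^2)$ disjoint square cells of side $3R$. Translate $\mathcal A$ and $\mathcal B$ to their centers, and take $z=(1-5\zeta)\log N$.

The number of cells in which $\mathcal A$ occurs is binomial, with mean at least $cN^\zeta$ by (D.1). The expected number of those cells in which $\mathcal B$ fails is a vanishing fraction of that mean. With probability tending to one, both events therefore occur in some cell.

Letting $\zeta\to0$ completes Theorem 3. Since $TS\ge TS^-$, it also proves Theorem 2(ii) for $b\ge2$.

**Adding one sharp photon.** Let $b<2$ and $s_1=\max(\sigma_f,\ N^{-(1-6\zeta)/a})$, so that

$$\log(1/s_1)=\log(1/\sigma_{\min})+O(\zeta\log N).$$

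If $s_1>1/R$, the preceding bound already gives the claim up to $O(\zeta\log N)$. Otherwise take $z=\log(Ns_1^a)-5\zeta\log N$, which lies in the permitted range.

The central unit square of each cell contains a photon with $s_1/2\le s\le s_1$ with probability at least $cs_1^a$. When it does, translate $\mathcal A$ and $\mathcal B$ to the sharpest such photon. These photons are independent of those with $s>1/R$, which determine the two events.

The number of cells having both such a photon and $\mathcal A$ is again binomial, with mean at least

$$cN^{1-2\zeta}s_1^a\,e^{-(1+2\zeta)z}\ge cN^\zeta .$$

As before, with probability tending to one, $\mathcal B$ holds in one of these cells. The extra photon has $r_x\ge cs_1^{-\nu}$ at its own position, and $\theta\ge1$. Since $\nu-a=2-b$,

$$\tfrac12TS_{\max}\ge z+\nu\log(1/s_1)-C=\log N+(2-b)\log(1/\sigma_{\min})-O(\zeta\log N).$$

Letting $\zeta\to0$ completes the proof. ∎
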